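\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\IH}{\mathcal{I}_H}
\newcommand{\Nb}{\mathtt{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Spg}{\mathbf{S}^{\mathrm{pg}}_\omega}
\newcommand{\uPG}{u_H^{\mathrm{pg}}}
\newcommand{\uNN}{u_H^{\mathrm{nn}}}

\begin{document}

\title[Coarse-scale surrogates by repeated squaring]{Neural network
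approximation of coarse-scale surrogates by repeated squaring of one matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kr\"opfl, Maier, and Peterseim bounded the depth and size of a ReLU network
that maps a rough diffusion coefficient to the local stiffness matrices of the
Localized Orthogonal Decomposition method. Their proof nests two networks for
matrix inversion. This paper gives a short proof that uses no inversion
network. The local matrix is, up to a known factor, a corner block of the limit
of the powers of one matrix. That matrix is affine in the coefficient, and all
its powers have norm at most three. The network therefore assembles it, squares
it repeatedly, and reads off the corner. The argument is self-contained, yields
the original theorem at full strength, and removes a factor $h^{-2}$ from the
size bound, where $h$ is the fine mesh size. The error estimate for the
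assembled surrogate model is also recovered.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Numerical homogenization compresses an elliptic operator with a rough
coefficient to a sparse matrix on a coarse mesh. In the Localized Orthogonal
Decomposition (LOD) \cite{MalP14,HenP13,MalP20}, this matrix is a sum of local
contributions, and each of them requires a fine-scale computation on a patch of
elements. When many coefficients have to be treated, it is attractive to
replace these computations by a neural network, as proposed in~\cite{KroMP22}.

Kr\"opfl, Maier, and Peterseim supported this proposal by an approximation
theorem \cite[Thm.~3.12]{KroMP23}: one ReLU network of controlled depth and
size reproduces the local matrices to any tolerance. Their construction has
seven stages and applies the inversion network of \cite[Thm.~3.8]{KutPRS22}
twice. The second inversion receives the inexact result of the first. Hence the
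inversion network must be modified to preserve symmetry, the perturbed matrix
must be shown to stay positive definite, and two tolerances must be balanced.
Bounds in terms of the mesh sizes further require estimates for the singular
values of a quasi-interpolation matrix.

Later work has improved the networks for linear algebra. Romera and
B\'arcena-Petisco \cite{RomB25} lower the cubic cost of inversion by Strassen's
algorithm. D\"orich, Maier, and Ullmer \cite{DorMU26} emulate iterative solvers
for sparse systems and suggest preconditioning as a next step. For the LOD,
they report far fewer parameters than are used in \cite{KroMP23} or here. Their
depth, however, is $\mathcal{O}(h^{-1}|\log h|^2)$ instead of
$\mathcal{O}(|\log h|^2)$, so their result does not contain the theorem.

The aim of this paper is a simpler proof of that theorem. We write the local
matrix as a multiple of a Schur complement $\mb F-\mb C\mb G^{-1}\mb B$, which
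is the upper right block of
\[
\lim_{k\to\infty}
\begin{bmatrix}\mb 0&-\mb C&\mb F\\ \mb 0&\Id-\mb G&\mb B\\
\mb 0&\mb 0&\Id\end{bmatrix}^k .
\]
The matrix in brackets is affine in the coefficient. The only nonlinear
operation left to the network is thus $\mb Y\mapsto\mb Y^2$, and the
propagation of errors is a one-line induction. None of the auxiliary arguments
listed above is needed, and no result on neural networks is used without proof.

The ingredients are known. The scalar multiplication network is due to Yarotsky
\cite{Yar17}, and the rule for composing networks is from \cite{PetV18}.
Preconditioning by a fixed reference coefficient, for instance through an
orthonormal basis, is used for network constructions in
\cite{KutPRS22,MarS23,MarS24}. Repeated squaring is one component of the
inversion networks in \cite{KutPRS22,LeiSZ22,RomB25}, where the powers are
afterwards combined to a Neumann sum. That such a sum appears by itself as a
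block of a matrix power is classical for absorbing Markov chains \cite{KemS60},
and reductions between inversion and powering are familiar in parallel
complexity \cite{Coo85}. The contribution here is to reduce the whole
coefficient-to-matrix map to one power of a power-bounded matrix.

Section~\ref{sec:lod} describes the local matrices, and Section~\ref{sec:nn}
contains the main result. Its complete proof consists of
Lemmas~\ref{lem:square} and~\ref{lem:power} and Section~\ref{app:main};
Section~\ref{app:compare} translates the bounds into the parameters of
\cite{KroMP23}. Section~\ref{sec:error} treats the global error, including the
boundary patches that are left out of the proof in \cite{KroMP23}.

\subsection*{Notation}
We write $x\lesssim y$ for $x\le Cy$, and $x\approx y$ if also $y\lesssim x$.
The constant $C$ depends only on the dimension $d$, except in
Corollary~\ref{cor:mesh} and Section~\ref{sec:error}, where it may also depend
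on the domain, the coefficient bounds, and the constants in the assumptions on
$\ell$. Matrices and vectors are set in bold, $\|\cdot\|_2$ is the Euclidean or
spectral norm, and $\log$ is the natural logarithm. Numbered references to
\cite{KroMP23} follow the arXiv version of September 2022.

\section{Operator Compression by Localized Orthogonal Decomposition}
\label{sec:lod}

This section fixes the setting, which is that of \cite{KroMP23}.

\subsection{Setting}
Let $d\in\{1,2,3\}$, and let $D\subset\R^d$ be a bounded convex domain with a
uniform Cartesian mesh $\calT_H$, so that $D$ is a box. Let $\calT_\eps$ and
$\calT_h$ be successive uniform refinements with $h<\eps<H$. In particular,
$H/h\ge4$. For $0<\alpha\le\beta$, let $\mathfrak A_\eps$ be the set of
coefficients that are constant on each element of $\calT_\eps$ and take values
in $[\alpha,\beta]$. We put $\kappa:=\beta/\alpha$ and, for
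$A\in\mathfrak A_\eps$,
\[
a(u,v):=\int_D A\nabla u\cdot\nabla v\dx .
\]
Gradients of piecewise smooth functions are taken element by element.

\subsection{Coarse-scale discretization}
Let $V_H\subset V_h\subset H^1_0(D)$ be the conforming $Q^1$ spaces. The
projection $\IH$ onto $V_H$ takes the $L^2$-projection onto $Q^1$ on each
coarse element, averages the resulting values at each interior node, and sets
boundary values to zero. Let $\W:=\ker\IH|_{V_h}$.

For $K\in\calT_H$ and $\ell\in\N$, the closed patch $\omega=\Nb^\ell(K)$
consists of $K$ and $\ell$ surrounding layers of coarse elements. Let
$V_h(\omega)$ and $\W(\omega)$ be the subspaces of functions supported in
$\omega$. The corrector $\calQ_K^\ell v\in\W(\omega)$ of $v\in V_H$ solves
\[
a(\calQ_K^\ell v,w)=\int_K A\nabla v\cdot\nabla w\dx
\qquad\text{for all }w\in\W(\omega).
\]
With $\calQ^\ell:=\sum_K\calQ_K^\ell$ and $f\in L^2(D)$, the Petrov--Galerkin
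(PG) LOD solution $\uPG\in V_H$ is given by
\begin{equation}\label{eq:pg}
b(\uPG,v):=a((\mathsf{id}-\calQ^\ell)\uPG,v)=\int_D fv\dx
\qquad\text{for all }v\in V_H.
\end{equation}

\subsection{The local matrices}
We call $\omega$ an \emph{inner patch} if it does not meet $\partial D$. This
is the standing assumption in \cite[Thm.~3.12]{KroMP23}. Inner patches are
translates of one another. Each has
\[
m_\ell=((2\ell+1)H/\eps)^d,\qquad n_\ell=((2\ell+1)H/h-1)^d,\qquad
N_\ell=(2\ell+2)^d
\]
elements of $\calT_\eps$, interior fine nodes, and coarse nodes, respectively.
Note that $m_\ell,N_\ell\le n_\ell$. The vector
$\mb A_{\eps,\omega}\in\R^{m_\ell}$ lists the values of $A$ on $\omega$.

Let $\Lambda_1,\dots,\Lambda_{N_\ell}$ be the coarse hat functions of the
patch, the first $2^d$ belonging to the vertices of $K$. Put
$\varphi_i:=\Lambda_i1_\omega$ and $\psi_j:=\Lambda_j1_K$. The local PG-LOD
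matrix $\Spg\in\R^{N_\ell\times2^d}$ of \cite[(2.15)]{KroMP23} is
\begin{equation}\label{eq:local}
\Spg[i,j]=a(\varphi_i,\psi_j-q_j),
\end{equation}
where $q_j\in\W(\omega)$ satisfies $a(w,q_j)=a(w,\psi_j)$ for all
$w\in\W(\omega)$.

\begin{remark}[Algebraic form]\label{rem:alg}
The proof in \cite{KroMP23} starts from the expression
\[
\mb P_\omega^T\mb I_\omega^T(\mb I_\omega\mb S^{-1}\mb I_\omega^T)^{-1}
\mb I_\omega\mb P_{\omega,K}.
\]
Here $\mb S$ and $\mb I_\omega$ are the nodal matrices of $a$ and $\IH$ on
$V_h(\omega)$, and the columns of $\mb P_\omega$ and $\mb P_{\omega,K}$ are the
nodal prolongations of the $\varphi_i$ and $\psi_j$ to $V_h(\omega)$. This is
\eqref{eq:local} with $\varphi_i,\psi_j$ replaced by their prolongations.
Indeed, the nodal matrix $\mb\Xi$ of the $q_j$ then satisfies
$\mb I_\omega\mb\Xi=\mb0$ and
$\mb S(\mb P_{\omega,K}-\mb\Xi)=\mb I_\omega^T\mb Z$ for some $\mb Z$.
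Eliminating $\mb Z$ turns $\mb P_\omega^T\mb S(\mb P_{\omega,K}-\mb\Xi)$ into
the expression above. All results of Section~\ref{sec:nn} hold, with the same
proofs, for either choice of $\varphi_i,\psi_j$.
\end{remark}

These functions enter our bounds only through the smallest number $\sigma$ such
that, for all coefficient vectors $\mb c$,
\begin{equation}\label{eq:sigma}
\beta\Big\|\nabla\sum_i c_i\varphi_i\Big\|_{L^2(\omega)}^2
\le\sigma\|\mb c\|_2^2,\qquad
\beta\Big\|\nabla\sum_j c_j\psi_j\Big\|_{L^2(\omega)}^2
\le\sigma\|\mb c\|_2^2 .
\end{equation}
The supports have measure $\lesssim H^d$ and bounded overlap. The gradients are
$\lesssim H^{-1}$, or $\lesssim h^{-1}$ after prolongation. Thus
$\sigma\lesssim\beta H^{d-2}$ for the original functions, and in both cases
\begin{equation}\label{eq:sigmabound}
\sigma\lesssim\beta H^dh^{-2}.
\end{equation}

\section{Neural Network Approximation of the Local Matrices}\label{sec:nn}

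We first construct a network for matrix powers and then apply it
to~\eqref{eq:local}.

\subsection{Neural networks for matrix powers}

\begin{definition}[Neural network]
Let $\rho(x):=\max\{x,0\}$, applied entrywise. A network $\Psi$ of \emph{depth}
$L(\Psi)=L$ is a list of affine maps $F_1,\dots,F_L$. It realizes the function
$F_L\circ\rho\circ F_{L-1}\circ\dots\circ\rho\circ F_1$, again denoted by
$\Psi$. Its \emph{size} $M(\Psi)$ is the number of non-zero weights and biases
in these maps. Matrices are passed to and from networks as lists of their
entries.
\end{definition}

To compose networks, we hand over each intermediate result as
$\mb y=\rho(\mb y)-\rho(-\mb y)$, following \cite{PetV18}. The parameter count
of any layer is thereby doubled at most twice. So depths add, and the size of a
composition of any number of networks is at most four times the sum of their
sizes.

The first lemma is Yarotsky's construction \cite{Yar17}, applied entrywise as
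in \cite[Prop.~3.7]{KutPRS22}.

\begin{lemma}[Squaring]\label{lem:square}
For $n\in\N$ and $\nu\in(0,1/2]$, there is a network $\Psi^{\mathrm{sq}}$ of
depth $\lesssim\log(n/\nu)$ and size $\lesssim n^3\log(n/\nu)$ such that
$\|\Psi^{\mathrm{sq}}(\mb Y)-\mb Y^2\|_2\le\nu$ for all
$\mb Y\in\R^{n\times n}$ with $\|\mb Y\|_2\le4$.
\end{lemma}

\begin{proof}
The tent map $g(t):=2\rho(t)-4\rho(t-\frac12)$ sends $[0,1]$ to itself and
satisfies $4t(1-t)=g(t)+g(t)(1-g(t))$ there. Starting from
$t_0=z_0=t\in[0,1]$, put $t_k:=g(t_{k-1})$ and $z_k:=z_{k-1}-4^{-k}t_k$. By
induction,
\[
z_k-t^2=4^{-k}t_k(1-t_k)\in[0,4^{-k-1}].
\]
In particular $z_k=\rho(z_k)$, so each step takes one layer of three neurons.
For $|x|,|y|\le4$, we have $xy=16(t_+^2-t_-^2)$ with
$t_\pm:=|x\pm y|/8\in[0,1]$, and $|u|=\rho(u)+\rho(-u)$. Running $s$ steps from
$t_\pm$ thus approximates $xy$ up to $4^{1-s}$, with depth $s+2$ and width six.

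Place $n^3$ copies side by side, one for each product $Y_{ik}Y_{kj}$, and sum
over $k$ in the output layer. Each entry of $\mb Y^2$ is obtained up to
$n4^{1-s}$, so the spectral error is at most $n^24^{1-s}$. Take
$s=\lceil\log_4(4n^2/\nu)\rceil$.
\end{proof}

\begin{lemma}[Powers]\label{lem:power}
For $n,r\in\N$ and $\mu\ge1$, there is a network $\Psi^{\mathrm{pow}}$ of depth
$\lesssim r(r+\log(n\mu))$ and size $\lesssim n^3r(r+\log(n\mu))$ such that
$\|\Psi^{\mathrm{pow}}(\mb T)-\mb T^{2^r}\|_2\le1/\mu$ for all
$\mb T\in\R^{n\times n}$ with $\sup_k\|\mb T^k\|_2\le3$.
\end{lemma}

\begin{proof}
Compose $r$ copies of $\Psi^{\mathrm{sq}}$ with $\nu:=8^{-r}/\mu$. Let
$\mb Y_j$ be the result after $j$ copies and
$e_j:=\|\mb Y_j-\mb T^{2^j}\|_2$, so that $e_0=0$. If $j<r$ and
$e_j\le8^j\nu$, then $\|\mb Y_j\|_2\le4$. The identity
$\mb Y^2-\mb Z^2=\mb Y(\mb Y-\mb Z)+(\mb Y-\mb Z)\mb Z$ gives
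\[
e_{j+1}\le\nu+(4+3)e_j\le8^{j+1}\nu .
\]
Hence $e_r\le1/\mu$.
\end{proof}

\subsection{Application to the PG-LOD}

\begin{theorem}[Approximation of local PG-LOD matrices]\label{thm:main}
Let $\eta\in(0,1/4)$ and $\ell\in\N$, and put
\[
\mu:=\kappa\,(3+2\sigma/\eta),\qquad r:=\lceil\log_2(1+\kappa\log\mu)\rceil .
\]
There is a network $\Psi^{\mathrm{pg}}_\eta$ with $m_\ell$ inputs and
$N_\ell2^d$ outputs such that
\[
\big\|\Spg-\Psi^{\mathrm{pg}}_\eta(\mb A_{\eps,\omega})\big\|_2\le\eta
\]
for all inner patches $\omega=\Nb^\ell(K)$ and all $A\in\mathfrak A_\eps$, and
\begin{itemize}
\item[(i)] $L(\Psi^{\mathrm{pg}}_\eta)\lesssim r\log(n_\ell\mu)$,
\item[(ii)] $M(\Psi^{\mathrm{pg}}_\eta)\lesssim n_\ell^3\,r\log(n_\ell\mu)$.
\end{itemize}
\end{theorem}

\begin{proof}
One affine layer assembles the block matrix from the introduction,
Lemma~\ref{lem:power} raises it to the power $2^r$, and one linear layer
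extracts the corner. Section~\ref{app:main} carries this out.
\end{proof}

The bounds in \cite[Thm.~3.12]{KroMP23} are stated in other parameters, which
are defined in its proof as follows. Let $[v_-,v_+]$ be the smallest interval
that contains the spectrum of $\mb S$ for all admissible $A$, and let
$\hat v>0$ be a lower bound for the spectrum of
$\mb I_\omega\mb S^{-1}\mb I_\omega^T$. One picks a scaling factor
$\tau\in(0,1/v_+)$ and a tolerance $\theta\in(0,\eta)$ that satisfies, among
other conditions,
\begin{equation}\label{eq:theta}
\tau\,\hat v^{-2}\,\|\mb P_{\omega,K}\|_2\|\mb P_\omega\|_2
\|\mb I_\omega\|_2^4\,\theta\le\eta .
\end{equation}
Put
\[
\delta:=\tau v_-,\qquad
m:=\Big\lceil\frac{\log(\theta\delta/2)}{\log(1-\delta)}\Big\rceil,\qquad
\Gamma:=\log(1/\theta)+\log m+\log n_\ell .
\]
The depth and size bounds asserted there are $\Gamma\log m$ and
$n_\ell^3\,\Gamma\,m\log^2m$, each plus non-negative terms for the second
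inversion and the linear layers. The next statement therefore implies that
theorem.

\begin{corollary}[The original bounds]\label{cor:compare}
For every such choice of $\hat v$, $\tau$, and $\theta$,
\[
L(\Psi^{\mathrm{pg}}_\eta)\lesssim\Gamma\log m,\qquad
M(\Psi^{\mathrm{pg}}_\eta)\lesssim n_\ell^3\,\Gamma\log m .
\]
\end{corollary}

\begin{proof}
It suffices that $r\lesssim\log m$ and $\log(n_\ell\mu)\lesssim\Gamma$. Both
are checked in Section~\ref{app:compare}.
\end{proof}

Bounds in terms of the mesh sizes follow directly from Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:mesh}
Let $H<1/4$, $\ell\lesssim|\log H|$, $k\in\N$, and $\eta\approx H^k$. With
$\lambda:=k|\log H|+|\log h|$, we have
\begin{itemize}
\item[(i)] $L(\Psi^{\mathrm{pg}}_\eta)\lesssim\lambda\log\lambda$,
\item[(ii)] $M(\Psi^{\mathrm{pg}}_\eta)\lesssim
(|\log H|\,H/h)^{3d}\,\lambda\log\lambda$.
\end{itemize}
\end{corollary}

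\begin{proof}
We have $n_\ell\lesssim(|\log H|\,H/h)^d\lesssim h^{-d}$. Together with
\eqref{eq:sigmabound}, this gives $\log(n_\ell\mu)\lesssim\lambda$ and
$r\lesssim\log\lambda$.
\end{proof}

\begin{remark}
For fixed $k$, this improves both bounds of \cite[Cor.~3.13]{KroMP23}, the size
by more than a factor $h^{-2}$. The growth $|\log k|^2$ of the depth printed
there is not claimed here. The estimate from which it is derived contains
$\log(1/\theta)\ge k|\log H|$, so we read its hidden constant as depending
on~$k$.
\end{remark}

\section{Error Analysis of the Assembled Surrogate Model}\label{sec:error}

This section recovers the global estimate \cite[Thm.~4.3]{KroMP23} from the
local construction.

\subsection{Patches at the boundary}
For arbitrary $K\in\calT_H$, continue the meshes beyond $D$ and number the
coarse nodes as for an inner patch. Define $\Spg$ by \eqref{eq:local}, with
$\varphi_i$ and $\psi_j$ set to zero for nodes outside the open set $D$. Let
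$\mb x_K\in\R^{m_{\ell+1}}$ list the values of $A$, extended by zero as in
\cite{KroMP22}, on $K$ and $\ell+1$ surrounding layers. The additional layer
records whether $\omega$ touches $\partial D$, which affects $\W(\omega)$.

\begin{lemma}\label{lem:boundary}
With $\eta,\mu,r$ as in Theorem~\ref{thm:main}, there is a network $\Psi$ of
depth $\lesssim r\log(n_\ell\mu)$ and size
$\lesssim n_\ell^3(r\log(n_\ell\mu)+\ell^d)$ such that
$\|\Spg-\Psi(\mb x_K)\|_2\le\eta$ for all $K\in\calT_H$ and
$A\in\mathfrak A_\eps$.
\end{lemma}

\begin{proof}
Only the first layer depends on the shape of the patch, and two further layers
can select the shape; see Section~\ref{app:boundary}.
\end{proof}

\subsection{Error in the solution}
The stiffness matrix of \eqref{eq:pg} is
$\mb S^{\mathrm{pg}}=\sum_K\Phi_K(\mb S^{\mathrm{pg}}_{\Nb^\ell(K)})$, where
$\Phi_K$ moves entries to their global positions and drops those of nodes
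outside $D$. Let $\uNN\in V_H$ solve the system with the same right-hand side
and the matrix $\mb S^{\mathrm{nn}}:=\sum_K\Phi_K(\Psi(\mb x_K))$.

We use two standard facts, which are also used in \cite{KroMP23}. The first is
the stability $\|\nabla\IH v\|_{L^2(D)}\lesssim\|\nabla v\|_{L^2(D)}$ for
$v\in H^1_0(D)$; see \cite{ErnG17,MalP20}. The second is the localization
estimate \cite{HenP13,MalP20}
\begin{equation}\label{eq:loc}
\|\nabla(\calQ-\calQ^\ell)v\|_{L^2(D)}\lesssim
e^{-c\ell}\|\nabla v\|_{L^2(D)},\qquad v\in V_H,
\end{equation}
where $\calQ$ is the $a$-orthogonal projection onto $\W$ and $c>0$ depends only
on $d$ and $\kappa$. As in the proof in \cite{KroMP23}, $\ell$ must be large
enough relative to these constants.

\begin{theorem}[Coarse-scale error]\label{thm:error}
There is $\ell_0$, independent of $H,\eps,h$, with the following property. For
$H<1/4$ and $\ell_0\le\ell\lesssim|\log H|$, there is a network $\Psi$ with
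\[
L(\Psi)\lesssim|\log h|\log|\log h|,\qquad
M(\Psi)\lesssim|\log h|^3\,(|\log H|\,H/h)^{3d}
\]
such that, for all $A\in\mathfrak A_\eps$ and $f\in L^2(D)$, the solutions
$\uPG$ and $\uNN$ exist uniquely and
\[
H^{d/2}\|\mb u^{\mathrm{pg}}-\mb u^{\mathrm{nn}}\|_2\approx
\|\uPG-\uNN\|_{L^2(D)}\lesssim H\|f\|_{L^2(D)} .
\]
Here $\mb u^{\mathrm{pg}}$ and $\mb u^{\mathrm{nn}}$ are the nodal vectors.
\end{theorem}

\begin{proof}
The form $b$ is coercive, and the network perturbs it by $\mathcal O(H)$; see
Section~\ref{app:error}.
\end{proof}

\section{Conclusion and Outlook}

The approximation theorem of \cite{KroMP23} follows from one block matrix
identity and a network for squaring. The proof uses only the coefficient
bounds, the linearity of $a$ in $A$, and the fact that $\W(\omega)$ does not
depend on $A$. It thus applies to any quasi-interpolation operator that acts in
the same way on all inner patches. Like the original theorem, it asserts
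existence and says nothing about training. It also leaves open whether
polylogarithmic depth can be combined with a size close to linear in $n_\ell$.

\appendix

\section{Proofs in Section~\ref{sec:nn}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By translation, it suffices to treat one inner patch.

\medskip
\emph{Step 1: A Schur complement.}
Fix a basis $w_1,\dots,w_p$ of $\W(\omega)$ that is orthonormal for
$\beta(\nabla\cdot,\nabla\cdot)_{L^2(\omega)}$. It does not depend on $A$, and
$p\le n_\ell$. The matrices with entries
\[
G_{kl}:=a(w_k,w_l),\quad
C_{il}:=\frac{a(\varphi_i,w_l)}{\sqrt\sigma},\quad
B_{kj}:=\frac{a(w_k,\psi_j)}{\kappa\sqrt\sigma},\quad
F_{ij}:=\frac{a(\varphi_i,\psi_j)}{\kappa\sigma}
\]
are linear in $\mb A_{\eps,\omega}$. Since $\alpha\le A\le\beta$, the symmetric
matrix $\mb G$ has its spectrum in $[1/\kappa,1]$. The Cauchy--Schwarz
inequality and \eqref{eq:sigma} give $\|\mb C\|_2\le1$ and
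$\|\mb B\|_2,\|\mb F\|_2\le1/\kappa$. Hence $\mb X:=\mb G^{-1}\mb B$ satisfies
$\|\mb X\|_2\le1$. The coordinates of $q_j$ form the $j$th column of
$\kappa\sqrt\sigma\,\mb X$, so \eqref{eq:local} reads
\begin{equation}\label{eq:schur}
\Spg=\kappa\sigma\,(\mb F-\mb C\mb X).
\end{equation}

\emph{Step 2: A matrix power.}
The symmetric matrix $\mb R:=\Id-\mb G$ has its spectrum in $[0,1-1/\kappa]$,
and $\mb B=(\Id-\mb R)\mb X$. Put
\[
\mb T:=\begin{bmatrix}\mb0&-\mb C&\mb F\\ \mb0&\mb R&\mb B\\
\mb0&\mb0&\Id\end{bmatrix}\in\R^{n\times n},\qquad
n=N_\ell+p+2^d\le3n_\ell .
\]
Multiplying by $\mb T$ from the left shows inductively that, for $k\ge0$,
\[
\mb T^{k+1}=\begin{bmatrix}
\mb0&-\mb C\mb R^k&\mb F-\mb C(\Id-\mb R^k)\mb X\\
\mb0&\mb R^{k+1}&(\Id-\mb R^{k+1})\mb X\\
\mb0&\mb0&\Id\end{bmatrix}.
\]
The upper right block has norm at most $2$, and the other four non-zero blocks
have norm at most $1$. Thus $\|\mb T^{k+1}\|_2\le\sqrt8<3$. For
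$k=2^r-1\ge\kappa\log\mu$, the upper right block differs from
$\mb F-\mb C\mb X$ by
\begin{equation}\label{eq:trunc}
\|\mb C\mb R^k\mb X\|_2\le e^{-k/\kappa}\le1/\mu .
\end{equation}

\emph{Step 3: The network.}
Let $\Psi^{\mathrm{pg}}_\eta$ be the composition of the affine map
$\mb A_{\eps,\omega}\mapsto\mb T$, the network $\Psi^{\mathrm{pow}}$ of
Lemma~\ref{lem:power}, and the linear map that returns $\kappa\sigma$ times the
upper right block. By that lemma, \eqref{eq:schur}, and \eqref{eq:trunc}, the
error is at most $2\kappa\sigma/\mu\le\eta$. The first and last maps are single
layers with at most $n^2(m_\ell+1)\lesssim n_\ell^3$ parameters. Finally,
$\mu\ge3\kappa$ implies $r\lesssim\log\mu$, so the bounds of
Lemma~\ref{lem:power} become (i) and (ii). \qed

\subsection{Proof of Corollary~\ref{cor:compare}}\label{app:compare}
For $A\equiv1$, the diagonal entries of $\mb S$ equal $2d(2/3)^{d-1}h^{d-2}$.
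The all-ones vector has Rayleigh quotient at most $2dh^{d-2}n_\ell^{-1/d}$, and
$n_\ell^{1/d}\ge11$. Taking $A\equiv\beta$ and $A\equiv\alpha$ gives
\[
v_+\ge\tfrac89\,d\beta h^{d-2},\qquad v_-\le\tfrac2{11}\,d\alpha h^{d-2},
\qquad\delta\le\frac{v_-}{v_+}\le\frac1{2\kappa}.
\]
The first columns of $\mb P_\omega$ and $\mb P_{\omega,K}$ contain the values
of $\Lambda_1$ at the fine nodes inside $K$, so both matrices have norm
$\gtrsim(H/h)^{d/2}$. Moreover, $\hat v\le\|\mb I_\omega\|_2^2/v_-$ and
$\tau v_-^2=\delta^2/\tau\ge\delta^2v_+$. Hence \eqref{eq:theta} and
\eqref{eq:sigmabound} yield
\[
\eta\gtrsim\theta\delta^2v_+(H/h)^d\gtrsim\theta\delta^2\sigma .
\]
Consequently $\mu\lesssim\theta^{-1}\delta^{-3}$, and so
$\log\mu\lesssim\zeta:=\log(2/(\theta\delta))$. Since $\zeta>2$ and
$|\log(1-\delta)|\le2\delta$, we also have
\[
m\ge\frac{\zeta}{2\delta}\ge\max\{\kappa\zeta,1/\delta\}\ge2 .
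\]
Thus $\kappa\log\mu\lesssim m$, which gives $r\lesssim\log m$. Likewise
$\zeta\le\log(1/\theta)+2\log m$, which gives $\log(n_\ell\mu)\lesssim\Gamma$.
\qed

\section{Proofs in Section~\ref{sec:error}}

\subsection{Proof of Lemma~\ref{lem:boundary}}\label{app:boundary}
Let $J$ be the set of indices at which $\mb x=\mb x_K$ is non-zero. Since $D$
is a box, at most $(2\ell+3)^d$ such sets occur. Each determines $\omega$,
$\W(\omega)$, and the $\varphi_i,\psi_j$ up to translation. The bounds
\eqref{eq:sigma} persist with the $\sigma$ of a full patch, so Steps~1 and~2 of
Section~\ref{app:main} apply for each $J$.

Pad $\mb G,\mb B,\mb C$ with zeros so that $p=n_\ell$. This adds a decoupled
identity block to $\mb T$, which affects neither the bound on its powers nor
their upper right block. Now $\mb T=\mb T_0+\mb T_J(\mb x)$, where $\mb T_J$ is
linear and $\mb T_0=\operatorname{diag}(\mb0,\Id,\Id)$. For each occurring set
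$J'$, put
\[
\Delta_{J'}(\mb x):=\sum_{j\notin J'}\rho(x_j)+\sum_{j\in J'}\rho(\alpha-x_j).
\]
This number is zero if $J'=J$ and at least $\alpha$ otherwise. Since
$0\le x_j\le\kappa\alpha$, we obtain, with the all-ones vector $\mb1$,
\[
\mb T=\mb T_0+\sum_{J'}
\mb T_{J'}\big(\rho(\rho(\mb x)-\kappa\Delta_{J'}(\mb x)\mb1)\big).
\]
As $m_{\ell+1}\lesssim n_\ell$, the right-hand side is a network of depth three
and size $\lesssim\ell^dn_\ell^3$. Use it in place of the first map in Step~3.
\qed

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}
Write $\|\cdot\|$ for the norm of $L^2(D)$. We first recall why $b$ is
coercive; cf.~\cite{ElfGH15}. For $v\in V_H$, we have
$v=\IH(\mathsf{id}-\calQ)v$. Orthogonality and the stability of $\IH$ give
\[
a((\mathsf{id}-\calQ)v,v)=a((\mathsf{id}-\calQ)v,(\mathsf{id}-\calQ)v)
\gtrsim\|\nabla v\|^2 .
\]
By \eqref{eq:loc} and the Friedrichs inequality, there are $\ell_0$ and
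$c_0>0$ such that $b(v,v)\ge c_0\|v\|^2$ whenever $\ell\ge\ell_0$.

Let $\Psi$ be the network of Lemma~\ref{lem:boundary}, and let
$b^{\mathrm{nn}}$ be the bilinear form with matrix $\mb S^{\mathrm{nn}}$. There
are $\lesssim H^{-d}$ elements, the maps $\Phi_K$ do not increase spectral
norms, and $\|v\|^2\approx H^d\|\mb v\|_2^2$ on $V_H$. Therefore
\[
|(b^{\mathrm{nn}}-b)(u,v)|\le C\eta H^{-2d}\|u\|\|v\|\le c_0H\|u\|\|v\|
\]
for $\eta:=\min\{1,c_0/C\}H^{2d+1}$. With this $\eta$, the bounds on $L(\Psi)$
and $M(\Psi)$ follow as in Corollary~\ref{cor:mesh}, using
$\ell^d\lesssim|\log h|^3$.

Since $H<1/4$, we have $b^{\mathrm{nn}}(v,v)\ge\frac34c_0\|v\|^2$. Both systems
are thus uniquely solvable, and $\|\uNN\|\lesssim\|f\|$. For $e:=\uPG-\uNN$, we
conclude that
\[
c_0\|e\|^2\le b(e,e)=(b^{\mathrm{nn}}-b)(\uNN,e)\le c_0H\|\uNN\|\|e\|,
\]
and hence $\|e\|\lesssim H\|f\|$. \qed

\end{document}
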